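# Estimating Causal Effects by Nested Weighting: A Complete Criterion for Every Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Jung, Tian and Bareinboim (2020a) gave sufficient graphical conditions for a causal effect to be a weighting operator or a composition of two such operators. Later methods reach every identifiable effect by nesting, that is, by computing weights from distributions that are already weighted. We determine how much nesting each effect requires. The *depth* of a formula is its number of nested divisions. For every $r$, we give a graphical criterion that holds if and only if the effect has a formula of depth at most $r$. When it holds, the effect is an explicit composition of weighting operators. When it fails, no such formula exists, whatever its length, even if subtraction and repeated copies of variables are allowed. The resulting hierarchy is strict: the largest depth of an identifiable effect on $n$ variables is exactly $\lfloor n/2\rfloor$.

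## 1 Introduction

Learning the effect of an intervention from observational data takes two steps. One first expresses $P_{\mathbf x}(\mathbf y)$ through the observed distribution $P(\mathbf v)$, using a causal graph $G$ (Pearl 2000), and then estimates that expression. Complete algorithms solve the first step (Tian 2002; Shpitser and Pearl 2006; Huang and Valtorta 2008). The difficulty of the second depends on the shape of the expression. The back-door formula

$$P_{\mathbf x}(\mathbf y)=\sum_{\mathbf z}P(\mathbf y\mid\mathbf x,\mathbf z)P(\mathbf z)\tag{1}$$

divides only by observed probabilities, and it can be estimated by weighting the sample once (Robins, Hernán, and Brumback 2000).

Jung, Tian and Bareinboim (2020a) extended this approach with their multi-outcome sequential back-door (mSBD) and surrogate criteria. Their Theorem 5 gives graphical conditions under which $P_{\mathbf x}(\mathbf y)=\sum_{\mathbf z}P_{\mathbf x}(\mathbf z)P_{\mathbf z}(\mathbf y)$ and both factors are mSBD adjustments. The effect is then a composition of two weighting operators. They asked how much further such operators can be composed and combined. Two examples show what is at stake.

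**Example 1: One round of weighting.** Take $Z_1\to T_1\to X\to Y$ with $Z_1\leftrightarrow X$ and $Z_1\leftrightarrow Y$, which is their surrogate-endpoint graph. Weighting $P$ by $\mathcal W_1=P(t_1)/P(t_1\mid z_1)$ gives

$$P_x(y)=P^{\mathcal W_1}(y\mid x,t_1)=\frac{\sum_{z_1}P(x,y\mid z_1,t_1)P(z_1)}{\sum_{z_1}P(x\mid z_1,t_1)P(z_1)}.$$

The denominator itself contains a division. □

**Example 2: Two rounds of weighting.** Take $Z_1\to T_1\to Z_2\to T_2\to X\to Y$ with $Z_1\leftrightarrow Z_2$, $Z_1\leftrightarrow T_2$, $Z_2\leftrightarrow X$ and $Z_2\leftrightarrow Y$. Then

$$P_x(y)=P^{\mathcal W_2}(y\mid x,t_1,t_2),\qquad \mathcal W_2=\frac{P(t_1,t_2)}{P(t_1\mid z_1)\,P^{\mathcal W_1}(t_2\mid t_1,z_2)}.$$

The second propensity is fitted on a sample weighted by the first. One might hope that a longer composition of simpler operators would avoid this. We prove that none does. □

Earlier work approaches the question from two sides. On the constructive side, every identifiable effect has a weighted representation (Jung, Tian, and Bareinboim 2020b) and is an arithmetic combination of mSBD estimands (Jung, Tian, and Bareinboim 2021). Bhattacharya, Nabi and Shpitser (2022) develop nested inverse probability weighting. These are the closest results to ours, but they do not say when their nesting is necessary. Neither do procedures that simplify a given expression (Tikka and Karvanen 2017).

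On the side of necessity, complete criteria are known for particular formulas: adjustment (Shpitser, VanderWeele, and Robins 2010), sequential adjustment (Jung, Park, and Lee 2024), and the front-door formula (arXiv:2612.17270; see also Wu and Robeva 2026). Freni, Henckel and Weichwald (2026) study how to verify a given formula. A lower bound on nesting must instead exclude all shallower formulas at once. We know of no published result excluding that depth two always suffices.

Our contributions are as follows:

1. We give an *order-$r$ composition criterion* under which the effect is a composition of weighting operators with explicit weights (Thm. 2). Order one contains the mSBD and mSBD composition criteria, and order two contains the surrogate criterion.
2. We prove that, for every $r$, this criterion is necessary for the existence of any formula of depth at most $r$ (Thm. 3). This is the main result.
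3. We show that order $\lfloor n/2\rfloor$ covers every identifiable effect on $n$ variables and that no smaller order does (Thm. 4).

The proofs are in the appendix.

## 2 Preliminaries

Let $G$ be an acyclic graph with directed and bidirected edges on $\mathbf V=\{V_1,\dots,V_n\}$, numbered in topological order. We often write $i$ for $V_i$. A *model* has one independent latent variable for each bidirected edge, and a probability table for each $V_i$ given its parents and adjacent latent variables. All variables are finite-valued, and we require $P(\mathbf v)>0$. The treatments $\mathbf X$ and outcomes $\mathbf Y$ are disjoint.

For $\mathbf A\subseteq\mathbf V$, the *inputs* $\mathrm{In}(\mathbf A)$ are the vertices, inside or outside $\mathbf A$, that have a child in $\mathbf A$. The *sinks* of $\mathbf A$ are the members of $\mathbf A\setminus\mathrm{In}(\mathbf A)$. A nonempty set is *c-connected* if the bidirected edges inside it connect it. The *c-components* of $\mathbf A$ are its maximal c-connected subsets. We write $\mathbf A^{\le i}=\mathbf A\cap\{1,\dots,i\}$ and define $\mathbf A^{<i}$ likewise. Throughout, $\mathbf D$ is the set of ancestors of $\mathbf Y$, including $\mathbf Y$, in the graph with $\mathbf X$ deleted.

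Let $Q[\mathbf A]=P_{\mathbf v\setminus\mathbf a}(\mathbf a)$, so that $Q[\mathbf V]=P$ and $Q[\emptyset]=1$. We use the following facts (Tian 2002).

- **(Q1)** $Q[\mathbf A]$ depends only on the values of $\mathbf A\cup\mathrm{In}(\mathbf A)$.
- **(Q2)** $Q[\mathbf A]$ is the product of $Q[\mathbf C]$ over the c-components $\mathbf C$ of $\mathbf A$.
- **(Q3)** $\sum_{v_i}Q[\mathbf A]=Q[\mathbf A\setminus i]$ for every sink $i$ of $\mathbf A$.
- **(Q4)** $Q[\mathbf C]=\prod_{i\in\mathbf C}Q[\mathbf A^{\le i}]/Q[\mathbf A^{<i}]$ for every c-component $\mathbf C$ of $\mathbf A$.
- **(Q5)** $P_{\mathbf x}(\mathbf y)=\sum_{\mathbf d\setminus\mathbf y}Q[\mathbf D]$.

We also use the completeness of Tian's algorithm (Shpitser and Pearl 2006; Huang and Valtorta 2008). It states that if $P_{\mathbf x}(\mathbf y)$ is identifiable, then each c-component of $\mathbf D$ can be obtained from $\mathbf V$ by repeatedly removing a sink or a c-component of the current set.

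## 3 Effect Estimation by Nested Weighting Operators

We first define the depth of an estimand. We then give a graphical condition under which $Q[\mathbf A]$ is obtained with a single weight of prescribed depth.

### 3.1 Weighting Operators and Depth

**Definition 1** (Weighting operator; Jung, Tian, and Bareinboim 2020a). For a weight $\mathcal W(\mathbf v)>0$, let $P^{\mathcal W}$ be the distribution proportional to $\mathcal WP$. Put $\mathcal B[h(\mathbf Y)\mid\mathbf x;\mathcal W]=\sum_{\mathbf y}h(\mathbf y)P^{\mathcal W}(\mathbf y\mid\mathbf x)$. The composition $\mathcal B_1\circ\mathcal B_2$ uses the output of $\mathcal B_2$ as the function $h$ of $\mathcal B_1$.

In longer compositions we let $h$ have further arguments, which the operator holds fixed.

**Definition 2** (Formula and depth). An *index* ranges over the values of one variable, and a variable may have any number of indices. *Formulas* are built from real constants and terms $P(v_1,\dots,v_n)$ by addition, multiplication, summation over an index, and reciprocals $1/H$. We call such an $H$ a *denominator*. The *depth* of a formula is the largest number of reciprocals nested inside one another.

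A formula *identifies* $P_{\mathbf x}(\mathbf y)$ if, in every model for $G$ and at all index values, its denominators are nonzero and its value is $P_{\mathbf x}(\mathbf y)$. Free indices besides $\mathbf x,\mathbf y$ are allowed. The *depth of the effect* is the least depth of an identifying formula.

Marginals have depth zero. Eq. (1), the front-door formula, and the estimands of the mSBD and mSBD composition criteria have depth one. The surrogate estimand has depth two. As is usual in identification, one formula must serve all state spaces. This matters, because on a fixed state space one can expand every sum and pass to a common denominator. An analogous measure for noncommutative rational functions is the inversion height (Reutenauer 1996).

**Proposition 1.** *Suppose the weights $\mathcal W_j$ are formulas of depth at most $k$. Then every sum of products of conditional probabilities of the $P^{\mathcal W_j}$ has depth at most $k+1$.*

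So composing more operators never increases depth beyond this bound. Only nesting the weights can do so.

### 3.2 Reductions and Weighting

**Definition 3** ($r$-reduction). Let $\mathcal K_{-1}=\emptyset$. For $r\ge0$, an *$r$-reduction* starts from $\mathbf V$ and makes any sequence of the following moves:

1. *Sum out* a sink of the current set.
2. *Divide out* a c-component of the current set that belongs to $\mathcal K_{r-1}$.

Each move removes the vertices concerned. The sets so obtained are *$r$-reachable*, and $\mathcal K_r$ is the family of c-components of $r$-reachable sets.

The 0-reachable sets are the ancestral sets, and $\mathcal K_{r-1}\subseteq\mathcal K_r$ by induction. Without the restriction in the second move, one obtains the reachable sets of Richardson et al. (2023). The restriction asks that the factor divided out be available at a lower order, possibly through a different reduction.

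**Theorem 1.** *Suppose an $r$-reduction ends at $\mathbf A$ and divides out $\mathbf C_1,\dots,\mathbf C_k$, with union $\mathbf T$. Then*

$$Q[\mathbf A]=P^{\mathcal W}(\mathbf a\mid\mathbf t),\qquad\text{where }\ \mathcal W=\frac{P(\mathbf t)}{\prod_{l}Q[\mathbf C_l]}.\tag{2}$$

*Both $\mathcal W$ and $Q[\mathbf A]$ have formulas of depth at most $r$.*

For example, take $Z_k\to X_k\to Y$ and $Z_k\leftrightarrow Y$ for $k\le m$, with $Z_k\leftrightarrow X_{k+1}$ for $k<m$. Tian's algorithm reaches $\{Y\}$ through $m$ nested applications of (Q4). However, $\{X_k\}$ is a c-component of the ancestral set $\{Z_k,X_k\}$, so it lies in $\mathcal K_0$. Removing $X_1,Z_1,X_2,Z_2,\dots$ in turn is therefore a 1-reduction, with weight $P(\mathbf x)/\prod_kP(x_k\mid z_k)$. Thus the depth of an effect cannot be read from the recursion of that algorithm.

## 4 Causal Effect Estimation by Compositions of Minimum Depth

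We now combine the operators of Thm. 1 and show that the combination has the least possible depth.

### 4.1 The Order-$r$ Composition Criterion

**Definition 4** (Order-$r$ composition criterion). The pair $(\mathbf X,\mathbf Y)$ satisfies the criterion if $\mathbf D$ can be partitioned into $r$-reachable sets $\mathbf A_1,\dots,\mathbf A_m$, each a union of c-components of $\mathbf D$.

**Theorem 2** (Soundness). *Suppose the criterion holds, and let $\mathcal W_j,\mathbf T_j$ be given by Thm. 1 for $\mathbf A_j$. Then the effect has depth at most $r$, and*

$$P_{\mathbf x}(\mathbf y)=\sum_{\mathbf d\setminus\mathbf y}\prod_{j=1}^mP^{\mathcal W_j}(\mathbf a_j\mid\mathbf t_j),\tag{3}$$

*where conditioning variables outside $\mathbf D\cup\mathbf X$ take arbitrary values. For $i\in\mathbf A_j$, let $\mathcal B_i$ be the weighting operator that averages over $V_i$ under $P^{\mathcal W_j}(v_i\mid\mathbf a_j^{<i},\mathbf t_j)$. If $\mathbf D=\{i_1<\dots<i_s\}$, then $\mathcal B_{i_1}\circ\dots\circ\mathcal B_{i_s}$, applied to $h(\mathbf Y)$, equals $\mathbb E_{P_{\mathbf x}(\mathbf y)}[h(\mathbf Y)]$.*

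In the front-door graph $X\to Z\to Y$ with $X\leftrightarrow Y$, both $\{Z\}$ and $\{Y\}$ are 1-reachable. Eq. (3) then becomes the composition $\sum_zP_x(z)P_z(y)$ of Jung, Tian and Bareinboim (2020a).

**Theorem 3** (Completeness). *For every $G$, $\mathbf X$, $\mathbf Y$ and $r\ge0$, the effect $P_{\mathbf x}(\mathbf y)$ has an identifying formula of depth at most $r$ if and only if the order-$r$ composition criterion holds.*

In particular, the mSBD composition criterion implies the order-one criterion, and the surrogate criterion implies the order-two criterion. No further way of combining weighting operators arithmetically can lower the depth attained in Thm. 2.

The proof extends an identifying formula to signed versions of models. We show that the factors outside $\mathcal K_r$ can be given many zeros while the denominators of depth at most $r$ stay nonzero. Suitably placed zeros make changes in other factors invisible in $P$. This drives an induction on $r$ and finally yields the partition.

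The criterion can be checked quickly when confounding is local.

**Proposition 2.** *If every c-component of $G$ has at most $c$ vertices, the depth of an effect and a partition attaining it can be found in time $3^c\,\mathrm{poly}(n)$.*

### 4.2 The Depth Hierarchy

For $r\ge2$, let $G_r$ consist of the path

$$Z_1\to T_1\to Z_2\to T_2\to\cdots\to Z_{r-1}\to T_{r-1}\to T_r\to Y$$

and the edges $Z_k\leftrightarrow Z_{k+1}$ for $k\le r-2$, $Z_k\leftrightarrow T_{k+1}$ for $k\le r-1$, and $Z_{r-1}\leftrightarrow Y$. Put $X=T_r$. Let $G_1$ be $X\to Y$. The graph $G_r$ has $2r$ vertices, and Examples 1 and 2 are $G_2$ and $G_3$.

**Theorem 4.** *Every identifiable effect on $n$ variables has depth at most $\lfloor n/2\rfloor$. In $G_r$, the effect $P_x(y)$ has depth exactly $r$. The bound is attained for every $n\ge2$.*

## 5 Consequences for Weighting-based Estimators

The large-sample limit of an empirical composition of consistently fitted operators is the corresponding population formula, under suitable regularity. Thm. 3 restricts every estimator whose limit is a formula.

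**Corollary 1.** *Suppose that, in every model for $G$, an estimator converges in probability to the value of one well-defined formula of depth at most $r$. If the order-$r$ criterion fails, there are finite state spaces on which the estimator is inconsistent, at some index values, for Lebesgue-almost every choice of probability tables.*

The mSBD and surrogate weights have depth one. By Prop. 1 and Thm. 4, no composition of these operators, of any length, identifies the effect in Example 2. More generally, every composition that identifies the effect in $G_r$ needs a weight of depth at least $r-1$.

## 6 Conclusions

The sufficient conditions for weighting and composition belong to the first two levels of a strict hierarchy, and each level has an exact graphical description. For every identifiable effect, that description produces a weighting representation of minimum depth. Our results concern exact formulas that hold on all finite state spaces. They leave open how well shallower formulas can approximate an effect, and how depth affects finite-sample error.

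# Appendix

## A Proofs

Thm. 3 is proved in Appendix B, which does not use Prop. 2, Thm. 4 or Cor. 1.

**Proof of Prop. 1.** A conditional probability of $P^{\mathcal W}$ is a ratio of two sums of $\mathcal WP$. Sums and products do not increase depth. □

**Proof of Thm. 1.** By (Q2) and (Q3), each move either sums the current factor over a sink or divides it by some $Q[\mathbf C_l]$. A vertex that is summed out has no child among the remaining vertices. By (Q1), no later divisor depends on it. All sums can therefore be taken last:

$$Q[\mathbf A]=\sum_{\mathbf v\setminus(\mathbf a\cup\mathbf t)}\frac{P(\mathbf v)}{\prod_lQ[\mathbf C_l]}.\tag{4}$$

Hence the marginal of $\mathcal WP$ on $\mathbf A\cup\mathbf T$ is $P(\mathbf t)Q[\mathbf A]$. Since $\sum_{\mathbf a}Q[\mathbf A]=1$, Eq. (2) follows.

For the depth, we use induction on $r$. For $r=0$ there are no divisors. Otherwise each $\mathbf C_l$ is a c-component of an $(r-1)$-reachable set $\mathbf B$. The sets $\mathbf B^{\le i}$ and $\mathbf B^{<i}$ are also $(r-1)$-reachable, by summing out vertices in reverse order. By (Q4), $1/Q[\mathbf C_l]=\prod_{i\in\mathbf C_l}Q[\mathbf B^{<i}]/Q[\mathbf B^{\le i}]$, which has depth at most $r$. Substitute this into (2) and (4). □

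**Proof of Thm. 2.** By (Q2), $Q[\mathbf D]=\prod_jQ[\mathbf A_j]$. Thm. 1 and (Q5) give (3) and the depth bound. The conditional probability defining $\mathcal B_i$ equals $Q[\mathbf A_j^{\le i}]/Q[\mathbf A_j^{<i}]$. It depends only on $V_i$ and earlier variables of $\mathbf D\cup\mathbf X$. The product of these conditionals is $Q[\mathbf D]$, and summing in reverse order gives the composition. □

**Proof of Prop. 2.** The order-zero criterion says that $\mathbf D$ is ancestral. A set lies in $\mathcal K_0$ exactly when it is a c-component of its own set of ancestors. Both tests take polynomial time.

Let $r\ge1$, let $\mathbf A$ be $r$-reachable, and let $\mathbf C$ be a c-component of $G$. Then $\mathbf A\cap\mathbf C$ is $r$-reachable: divide out the other c-components of $G$, and replay the moves made inside $\mathbf C$. So each $\mathbf C$ can be treated separately. Given $\mathcal K_{r-1}$, a search over its at most $2^c$ subsets finds its $r$-reachable subsets and its members of $\mathcal K_r$. Dynamic programming over pairs of nested subsets finds a partition of $\mathbf D\cap\mathbf C$, if one exists, in time $3^c\,\mathrm{poly}(n)$. By Thm. 4, only $r\le n/2$ need be tried. □

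**Proof of Thm. 4.** *The general bound.* Let $\mathbf C$ be a c-component of $\mathbf D$. By completeness of Tian's algorithm, $\mathbf C$ is obtained from $\mathbf V$ by unrestricted moves. Group consecutive divisions into $b$ maximal blocks. Every set removed in a block is a c-component of the set at the start of that block. By induction, the set reached after block $l$ is $l$-reachable. Distinct blocks are separated by a summation, so $2b-1\le n-1$. Thus $\mathbf C$ is $\lfloor n/2\rfloor$-reachable, and Thm. 2 applies.

*The graphs $G_r$.* Here $\mathbf D=\{Y\}$. By Thm. 3, the depth is the least $q$ for which $\{Y\}$ is $q$-reachable. The case $r=1$ is immediate, so let $r\ge2$. The general bound gives $q\le r$.

We claim that $\{T_k\}\in\mathcal K_p$ implies $\{T_{k-1}\}\in\mathcal K_{p-1}$ for $2\le k\le r$. Take a $p$-reduction ending at a set with c-component $\{T_k\}$. The vertex $Z_{k-1}$ has been removed. Since $Z_{k-1}\leftrightarrow T_k$, it was summed out, so its child $T_{k-1}$ was removed earlier.

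At that earlier moment, the child of $T_{k-1}$ was still present. For $k=r$, the child is $T_k$. For $k<r$, it is $Z_k$, which is a parent of $T_k$ and shares its c-component while $Z_{k-1}$ is present. Hence $T_{k-1}$ was divided out. Its only possible bidirected neighbour is $Z_{k-2}$, whose presence would connect it to $T_k$. So it was divided out as a singleton, which proves the claim. Since $\mathcal K_{-1}=\emptyset$, it follows that $\{T_r\}\in\mathcal K_p$ forces $p\ge r-1$.

To reach $\{Y\}$, its parent $T_r$ must be divided out. This happens after the removal of $Z_{r-1}$, which connects $T_r$ to $Y$. Hence $\{T_r\}\in\mathcal K_{q-1}$ and $q\ge r$. For odd $n$, add an isolated vertex; the argument is unchanged. □

**Proof of Cor. 1.** By Thm. 3, the limit differs from the effect in some model, at some index values. On the state spaces of that model, the difference is a nonzero rational function of the probability tables. Its zero set has measure zero. □

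## B Proof of Theorem 3

Thm. 2 gives one direction. For the other, fix a formula $F$ that identifies $P_{\mathbf x}(\mathbf y)$. From here on, sets of vertices other than $\mathbf V,\mathbf D,\mathbf X,\mathbf Y$ are written in plain type.

### B.1 Signed Systems

A *system* consists of a finite set $\mathcal X$ of values shared by all variables, a *mass* function $\nu:\mathcal X\to\mathbb R$, and functions $Q[A]:\mathcal X^n\to\mathbb R$ for $A\subseteq\mathbf V$. We require $Q[\emptyset]=1$, (Q1), (Q2), and

$$\mathsf S_iQ[C]=Q[C\setminus i]\quad\text{for every c-connected }C\text{ and every sink }i\text{ of }C,\tag{5}$$

where $\mathsf S_if=\sum_{v_i}\nu(v_i)f$. By (Q1) and (Q2), Eq. (5) then holds for every set and each of its sinks. No positivity is assumed.

We evaluate a formula in a system by reading $P$ as $Q[\mathbf V]$ and weighting every sum by $\nu$. The *effect* is defined in the same way from (Q5). Two operations turn systems into systems and preserve the values of defined formulas and of the effect.

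- *Copying.* Given $\rho:\mathcal X'\to\mathcal X$, compose each $Q[A]$ with $\rho$, and choose masses whose sum over $\rho^{-1}(a)$ is $\nu(a)$.
- *Deletion.* Discard some values of mass zero.

A *pivot rule* assigns to each c-connected $C$ and each sink $i$ of $C$ a value $d_{C,i}(v)$ that depends only on $v_{\mathrm{In}(C)}$. Pivots must have nonzero mass. The entry $Q[C](v)$, indexed by $v_{C\cup\mathrm{In}(C)}$, is *free* if no sink of $C$ equals its pivot. For a set $I$ of sinks of $C$, put

$$e_{C,I}(v)=\prod_{i\in I}\frac{\mathbf 1\{v_i=d_{C,i}(v)\}}{\nu(d_{C,i}(v))}.$$

A function of $v_{C\cup\mathrm{In}(C)}$ is *centered* if $\mathsf S_i$ annihilates it for every sink $i$ of $C$. The next lemma is a signed variant of the parametrization of Evans and Richardson (2019).

**Lemma 1.** *Fix $\nu$ and a pivot rule. Systems correspond bijectively to families of centered functions $\gamma_C$, through (Q2) and*

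$$Q[C]=\gamma_C+\sum_{\emptyset\ne I\subseteq\mathrm{sinks}(C)}(-1)^{|I|+1}e_{C,I}\,Q[C\setminus I].\tag{6}$$

*The free entries can be prescribed arbitrarily and determine the system. Every entry is a polynomial in the free entries, the masses, and the reciprocals of the pivot masses.*

*Proof.* Use induction on $|C|$, and apply $\mathsf S_j$ to the sum in (6) for a sink $j$. The term $I=\{j\}$ gives $Q[C\setminus j]$. For nonempty $I$ not containing $j$, the terms $I$ and $I\cup\{j\}$ cancel. So (5) holds for $C$ exactly when $\gamma_C$ is centered.

On free entries, $Q[C]=\gamma_C$. For any function $q$ of $v_{C\cup\mathrm{In}(C)}$, consider $\prod_i(1-e_{C,i}\mathsf S_i)q$, with the product over sinks. It agrees with $q$ on free entries. It is centered because the factors commute and $\mathsf S_ie_{C,i}=1$. Finally, a centered function that vanishes on free entries vanishes everywhere, by induction on the number of sinks at their pivots. □

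We call the masses and free entries *coordinates*. A system is *$k$-regular* if all denominators of $F$ of depth at most $k$ are defined and nonzero at all index values. Every system is $(-1)$-regular. In a $k$-regular system, every subformula of depth at most $k+1$ is defined.

By induction on subformulas, there is a polynomial $p$ in the coordinates that is nonzero exactly when the pivot masses are nonzero and the system is $k$-regular. On that set, each value of a subformula of depth at most $k+1$ is a polynomial divided by a power of $p$. We call a condition *generic* if it says that some polynomial is nonzero. A product of nonzero polynomials is nonzero, so:

**(G)** Finitely many generic conditions, each satisfiable on a linear space of coordinates, are jointly satisfiable on that space.

The *uniform system* of total mass $K$ has $Q[A]=K^{-|A|}$. For an integer $K\ge2$, formulas take the same values there as in the model with independent uniform variables on $K$ values. It is therefore $k$-regular for all $k$.

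**Lemma 2.** *If $F$ has depth at most $r$, then $F$ equals the effect in every $(r-1)$-regular system.*

*Proof.* We first show that, for $\nu\equiv1$ and $K=|\mathcal X|\ge2$, every system near the uniform one comes from a model. This is a variant of the full-dimensionality theorem of Evans (2018), and we prove it directly.

Define $g_C$ for c-connected $C$ recursively by requiring

$$K^{|A|}Q[A]=\sum_{\mathcal P}\prod_{C\in\mathcal P}g_C\tag{7}$$

for c-connected $A$. Here $\mathcal P$ ranges over all families of pairwise disjoint c-connected subsets of $A$, including the empty family. Both sides factor over c-components, so (7) holds for all $A$.

Each $g_A$ is centered. To see this, average (7) over a sink $i$ of $A$. By induction, a family covering $i$ with a smaller set contributes zero. The families avoiding $i$ contribute $K^{|A|-1}Q[A\setminus i]$, which is the average of the left side. Hence $g_A$ has average zero. Also, all $g_C$ tend to zero as the system tends to the uniform one.

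The centered functions for $C$ are spanned by products $\prod_{j\in C\cup\mathrm{In}(C)}\phi_j(v_j)$ in which $\phi_j$ has mean zero for sinks $j$. Fix a nowhere-zero function $\chi$ of mean zero. For a non-sink $j\in C$, write $\phi_j=\chi\cdot(\phi_j/\chi)$ and assign the second factor to a child of $j$ in $C$. For $j\notin C$, assign $\phi_j$ to a child in $C$. Choosing a basis among these products gives

$$g_C=\sum_{\tau:\,C_\tau=C}\theta_\tau\prod_{i\in C}f_{\tau,i}(v_i,pa_i),$$

where the $f_{\tau,i}$ are fixed and have mean zero in $v_i$, and the $\theta_\tau$ are small.

For each $\tau$, choose a bidirected spanning tree of $C_\tau$. Attach an independent uniform sign $U_{\tau,e}$ to each of its edges $e$. Choose $\theta_{\tau,i}$ of equal modulus with $\prod_{i\in C_\tau}\theta_{\tau,i}=\theta_\tau$, and set

$$P(v_i\mid pa_i,u)=\frac1K\Big(1+\sum_{\tau:\,i\in C_\tau}\theta_{\tau,i}f_{\tau,i}\prod_{e\ni i}u_{\tau,e}\Big).$$

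These are positive probability tables when the $\theta_\tau$ are small. Expand their product over $i\in A$ and average over the signs. A term survives exactly when each $\tau$ is selected by all vertices of $C_\tau$ or by none. This gives (7), so the model realizes the system.

Now take any $(r-1)$-regular system. Some value has nonzero mass, by (5); use it as every pivot. On $(r-1)$-regular systems, the difference between $F$ and the effect at given indices has the form $p_1/p^m$ for a polynomial $p_1$. Suppose all masses are integers at least 2. Copying each value $a$ into $\nu(a)$ values of mass one, and applying the first part, shows that $p_1$ vanishes for all free entries near the uniform ones. So $p_1$ vanishes identically in the free entries for every such $\nu$. Hence it is the zero polynomial. □

### B.2 Patterns of Zeros

A *frame* $\Phi$ consists of:

- a finite set $\Gamma$ of *colors*, some of which are declared *null*;
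- non-null pivot colors $d_{C,i}(v)$, for $v\in\Gamma^n$, depending only on $v_{\mathrm{In}(C)}$;
- a *support* $\sigma_C\subseteq\Gamma^n$ for each c-connected $C$, with membership depending only on $v_{C\cup\mathrm{In}(C)}$.

For general $A$, let $\sigma_A$ be the intersection of the supports of its c-components, with $\sigma_\emptyset=\Gamma^n$. We require:

**(F)** If $i$ is a sink of $C$ and $v\in\sigma_C\cup\sigma_{C\setminus i}$, then resetting $v_i$ to $d_{C,i}(v)$ gives a member of $\sigma_C$.

The frame is *$r$-full* if $\sigma_C=\Gamma^n$ for all $C\in\mathcal K_r$.

Consider systems on $\Gamma\times\{1,\dots,N\}$, and call the second coordinate the *tag*. Supports and pivot colors are read from the colors alone, and the pivots are $(d_{C,i},1)$. Let $L_N(\Phi)$ consist of the systems in which pivots have nonzero mass, values of null color have mass zero, and free entries outside the supports are zero. In coordinates, this is a linear space subject to one satisfiable generic condition, so (G) applies to it.

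We also need a way to shrink supports. Declare some pairs $(C,v)$ *active*, in a way that depends only on $C$ and $v_{\mathrm{In}(C)}$. Let $J_C(v)$ be the set of sinks of $C$ that have their pivot color. The *tightened* supports $\sigma'$ are defined by induction on $|C|$. At an inactive pair, $\sigma'_C$ agrees with $\sigma_C$. At an active pair,

$$v\in\sigma'_C\iff v'\in\sigma'_{C\setminus i}\ \text{ for some }i\in J_C(v)\text{ and some }v'\text{ agreeing with }v\text{ off }J_C(v).\tag{8}$$

**Lemma 3.** *(a) In every system of $L_N(\Phi)$, each $Q[A]$ vanishes outside $\sigma_A$. (b) Tightening gives a frame, and $\sigma'_A\subseteq\sigma_A$ for all $A$.*

*Proof.* (a) It suffices to treat c-connected $C$. Use induction on $|C|$, and then on the number of sinks at their pivots. Free entries vanish outside $\sigma_C$ by definition. Let $v\notin\sigma_C$ have a sink $i$ at its pivot. By (F), $v\notin\sigma_{C\setminus i}$, and every configuration obtained by changing $v_i$ is outside $\sigma_C$. By induction, (5) reduces to $\nu(v_i)Q[C](v)=0$.

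(b) We prove the inclusion by induction on $|C|$. If (8) holds, then $v'\in\sigma_{C\setminus i}$. Resetting first $i$ and then the rest of $J_C(v)$ produces $v$, so $v\in\sigma_C$ by (F).

Resetting a sink does not affect activity. At inactive pairs, (F) for $\sigma'$ therefore follows from the inclusion. At an active pair, resetting $i$ adds it to $J_C(v)$, so any existing certificate in (8) remains valid. If $v\in\sigma'_{C\setminus i}$, then $(i,v)$ is a certificate for the reset configuration. □

By part (a), we can increase $N$ by adding copies of mass zero. This keeps a system in the frame and preserves regularity and the values of formulas.

### B.3 Perturbations Visible in the Observed Distribution

We use a parity device similar in spirit to the hedge construction of Shpitser and Pearl (2006). A *label* is a vector of bits, one for each sequence $\kappa=(i_1,\dots,i_k)$ of $k\ge2$ distinct vertices. Let $\Lambda$ be the set of labels, and suppose every color carries a label.

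Define the label $\lambda_{C,i}(v)$ as follows, writing $i_0=i_k$. If $i=i_l$ for some $1\le l\le k$ and $i_{l-1}\in\mathrm{In}(C)$, its $\kappa$-bit is the $\kappa$-bit of the label of $v_{i_{l-1}}$, flipped when $l=1$. Otherwise its $\kappa$-bit is zero. A pivot rule is *labelled* if each pivot $d_{C,i}(v)$ carries the label $\lambda_{C,i}(v)$.

Let $\Phi$ be a tightened frame with labelled pivots and supports $\sigma$, and let $M\in L_N(\Phi)$. Let $d^*$ be any labelled pivot rule for $M$. Let $\mathcal D$ be a family of disjoint c-connected sets, with a centered function $\delta_D$ for each $D\in\mathcal D$. Write $M$ in the form (6) using $d^*$. Replacing each $\gamma_D$ by $\gamma_D+\epsilon_D\delta_D$ gives a system $M(\epsilon)$.

By induction, $Q[A]$ in $M(\epsilon)$ is multilinear in $\epsilon$ and involves $\epsilon_D$ only if $D\subseteq A$. For $\mathcal E\subseteq\mathcal D$, let $\Delta_{\mathcal E}[A]$ be its coefficient of $\epsilon^{\mathcal E}=\prod_{D\in\mathcal E}\epsilon_D$. Write $\mathcal E_C$ for the members of $\mathcal E$ contained in $C$. Then $\Delta_\emptyset[A]$ is the factor $Q[A]$ of $M$, and $\Delta_{\{D\}}[D]=\delta_D$. If $A\supseteq\bigcup\mathcal E$, then

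$$\Delta_{\mathcal E}[A]=\prod_{C\text{ a c-component of }A}\Delta_{\mathcal E_C}[C].\tag{9}$$

If $C$ is c-connected and strictly contains a member of $\mathcal E$, then

$$\Delta_{\mathcal E_C}[C]=\sum_{\emptyset\ne I\subseteq\mathrm{sinks}(C)}(-1)^{|I|+1}e^*_{C,I}\,\Delta_{\mathcal E_C}[C\setminus I],\tag{10}$$

where $e^*$ is formed from $d^*$.

Given $\mathcal E$, a set $A\supseteq\bigcup\mathcal E$ and a configuration $v$, call a c-component $C$ of $A$ *open* in either of two cases:

- $C$ strictly contains a member of $\mathcal E$. Its *marked* sinks are those with $v_i=d^*_{C,i}(v)$.
- $\mathcal E_C=\emptyset$ and $(C,v)$ is active. Its *marked* sinks are those in $J_C(v)$.

In both cases, a marked sink $i$ carries the label $\lambda_{C,i}(v)$.

**Lemma 4.** *Let $r\ge0$, $\mathcal E\ne\emptyset$ and $\Delta_{\mathcal E}[\mathbf V]\not\equiv0$. There are an $r$-reachable set $A\supseteq\bigcup\mathcal E$ and a configuration $v$ such that:*

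*(a) No c-component $C$ of $A$ with $\mathcal E_C=\emptyset$ lies in $\mathcal K_{r-1}$.*

*(b) $\delta_D(v)\ne0$ for every $D\in\mathcal E$ that is a c-component of $A$.*

*(c) Every open c-component $C_0$ begins a sequence $C_0,\dots,C_k$ of distinct c-components, all open except $C_k$, in which a marked sink of $C_l$ is an input of $C_{l+1}$ for each $l<k$.*

*Proof.* Call $(A,v)$ a *witness* if $A\supseteq\bigcup\mathcal E$ is $r$-reachable and each c-component $C$ of $A$ satisfies

$$\Delta_{\mathcal E_C}[C](v)\ne0\ \text{ if }\mathcal E_C\neq\emptyset,\qquad v\in\sigma_C\ \text{ if }\mathcal E_C=\emptyset.$$

By (9) and Lemma 3(a), a witness with $A=\mathbf V$ exists. Choose one with $|A|$ minimal. Part (b) is immediate. Part (a) holds because such a component could otherwise be divided out.

Let $C$ be open. Suppose that no marked sink of $C$ is an input of another c-component. All its marked sinks are then sinks of $A$. If $\mathcal E_C\ne\emptyset$, Eq. (10) gives a nonempty set $I$ of marked sinks with $\Delta_{\mathcal E_C}[C\setminus I](v)\ne0$. By (9) and Lemma 3(a), $(A\setminus I,v)$ is a witness. If $\mathcal E_C=\emptyset$, take $i$ and $v'$ from (8), keeping the tags of $v$. The conditions on the other c-components do not involve the changed coordinates, so $(A\setminus i,v')$ is a witness. Both cases contradict minimality.

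Hence every open component has a marked sink that is an input of another component. Follow these links from $C_0$. If a component repeated, the marked sinks around the cycle would form a sequence $\kappa$ of at least two distinct vertices. The $\kappa$-bit of their labels would be copied around the cycle and flipped exactly once, which is impossible. So the sequence reaches a component that is not open. □

### B.4 Zeros That Shallow Denominators Do Not Detect

The following lemma is the core of the proof.

**Lemma 5.** *Let $r\ge-1$ and let $\Phi$ be an $r$-full frame. For all large $N$, the set $L_N(\Phi)$ contains an $r$-regular system.*

*Proof.* The case $r=-1$ is trivial. Let $r\ge0$ and assume the lemma for $r-1$.

Fix a denominator $H$ of depth at most $r$, and a tuple $c$ of colors, one for each free index of $H$. Say that a frame *carries* $c$ if some $L_N$ of that frame contains an $(r-1)$-regular system with $H(c,1)\ne0$. Here $(c,1)$ is the tuple with all tags equal to 1. By (G), such a system can be chosen with nonzero mass on every value of non-null color.

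*Step 1: It suffices to show that $\Phi$ carries $c$, for every $H$ and $c$.* Suppose this holds, with $N_0$ tags in every case. For large $N$ and any index tuple $a$ with colors $c$, there is a surjection from the $N$ tags onto the $N_0$ tags that sends 1 and all tags of $a$ to 1. Copy along this map, placing each mass on the least tag of its fiber. The result is an $(r-1)$-regular system in $L_N(\Phi)$ with $H(a)\ne0$. Apply (G) to the finitely many pairs $(H,a)$.

*Step 2: Imposing the supports one at a time.* List the c-connected sets outside $\mathcal K_r$ as $D_1,\dots,D_m$, in order of nondecreasing size. Obtain $\Phi^j$ from $\Phi$ by keeping the supports of $D_1,\dots,D_j$ and replacing all others by $\Gamma^n$. Each $\Phi^j$ is a frame, since the proper subsets of $D_1,\dots,D_j$ keep their supports. Also $\Phi^m=\Phi$.

The frame $\Phi^0$ carries $c$: take the uniform system with mass 2 on each value of non-null color and mass zero elsewhere. Assume that $\Phi^{j-1}$ carries $c$, and write $D=D_j$. Steps 3 and 4 show that $\Phi^j$ carries $c$.

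*Step 3: Adding auxiliary values.* Let $\Gamma'=\Gamma\times\{0,\dots,n\}\times\Lambda$. The second coordinate is the *charge*, and the third is the label. Let $s_C(v)$ be the largest charge among the inputs of $C$, or zero if there are none. For $t=0,\dots,n$, define a frame $\Psi_t$ on $\Gamma'$ as follows.

- A color is null if its first coordinate is null in $\Phi$ or its charge exceeds $t$.
- The pair $(C,v)$ is active if $C\notin\mathcal K_{r-1}$ and $1\le s_C(v)\le t$.
- The pivot color is $(d_{C,i}(v),\,s_C(v)-1,\,\lambda_{C,i}(v))$ at active pairs, and $(d_{C,i}(v),\,0,\,\lambda_{C,i}(v))$ otherwise. Here $d$ is the rule of $\Phi$, read from first coordinates.
- The supports are those of $\Phi^{j-1}$, read from first coordinates and then tightened.

Condition (F) holds before tightening because the new pivots project to the old ones. By Lemma 3(b), $\Psi_t$ is a frame, and it is $(r-1)$-full.

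We show by induction on $t$ that $\Psi_t$ carries $c'=(c,0,0)$. For $t=0$, copy the system that carries $c$, spreading each mass evenly over the copies of charge zero.

Let $t\ge1$. The pivots of $\Psi_t$ have charge below $t$. Declaring charge $t$ null as well therefore gives another $(r-1)$-full frame $\Psi_t^-$, with $L_N(\Psi_t^-)\subseteq L_N(\Psi_t)$. In both $\Psi_{t-1}$ and $\Psi_t^-$, the values of charge at least $t$ have mass zero and can be deleted.

These two frames have the same pivots and supports at $(C,v)$ whenever $s_C(v)<t$. This follows from (8) by induction on $|C|$, since every input of a subset of $C$ is an input of $C$, and (8) alters no input of $C$. Thus the two frames impose the same linear constraints on the coordinates that survive deletion.

Take $N$ large, and consider two generic conditions on $L_N(\Psi_t^-)$:

1. The system left after deletion is $(r-1)$-regular and has $H(c',1)\ne0$.
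2. The whole system is $(r-1)$-regular.

The first is satisfiable because $\Psi_{t-1}$ carries $c'$. The second is satisfiable by the lemma for $r-1$. By (G), some system satisfies both. Deletion preserves the value of $H(c',1)$, so $\Psi_t$ carries $c'$.

*Step 4: Changing $Q[D]$ without changing $P$.* Take an $(r-1)$-regular $M\in L_N(\Psi_n)$ with $H(c',1)\ne0$ and nonzero mass on all values of non-null color. Write $M$ in the form (6) for the pivots $(d_{C,i},0,0,1)$, and let $\delta_D$ be the negative of its centered term at $D$. Then $Q[D]+\delta_D$ has all free entries zero for these pivots.

Perturb $M$ as in Section B.3, with $\mathcal D=\{D\}$ and

$$d^*_{C,i}(v)=(d_{C,i}(v),\,n,\,\lambda_{C,i}(v),\,1).$$

We claim that $\Delta_{\{D\}}[\mathbf V]\equiv0$. Otherwise, take $A$ and $v$ from Lemma 4. Since $D\notin\mathcal K_r$, the c-component $C_0$ of $A$ containing $D$ is strictly larger than $D$, so it is open. Take the sequence $C_0,\dots,C_k$ of Lemma 4(c), where $1\le k\le n-1$.

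The marked sinks of $C_0$ have charge $n$. For $0<l<k$, the marked sinks of $C_l$ have charge $s_{C_l}(v)-1$, so the charge falls by at most one at each link. Therefore $s_{C_k}(v)\ge n-k+1\ge1$. Also $C_k\notin\mathcal K_{r-1}$, by Lemma 4(a). So $C_k$ is active and hence open, a contradiction.

Thus $M(1)$ has the same masses and the same $Q[\mathbf V]$ as $M$. It is still $(r-1)$-regular, with $H(c',1)\ne0$. Its factor at $D$ is $Q[D]+\delta_D$. Its factors at $D_1,\dots,D_{j-1}$ are unchanged, because none of these sets contains $D$. By Lemma 3, they vanish outside their supports in $\Phi$.

Finally, regard charge, label and tag together as a single tag, with $(0,0,1)$ numbered 1. Then $M(1)\in L_{N'}(\Phi^j)$ for the resulting $N'$. Hence $\Phi^j$ carries $c$. □

### B.5 Recovering the Partition

Suppose $F$ has depth at most $r$. Let $\Gamma=\Lambda\cup\{\top\}$, with no null colors. Each member of $\Lambda$ is its own label, and $\top$ has label zero. Use the pivot colors $\lambda_{C,i}$, so that $\top$ is never a pivot color. Start with full supports and tighten, declaring $(C,v)$ active whenever $C\notin\mathcal K_{r-1}$.

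This frame $\Phi$ is $(r-1)$-full. By Lemma 5 and (G), some $M\in L_N(\Phi)$ is $(r-1)$-regular and has all masses nonzero. Write $\star=(\top,1)$.

Let $\mathcal D$ be the family of c-components of $\mathbf D$. For $D\in\mathcal D$, let $\delta_D$ be the centered function whose free entry at $(\star,\dots,\star)$ is 1 and whose other free entries are 0. By the formula in the proof of Lemma 1, it vanishes unless every input of $D$ equals $\star$. Form $M(\epsilon)$ with $d^*_{C,i}=(\lambda_{C,i},1)$.

*Only reachable sets appear in $P$.* Suppose $\mathcal E\ne\emptyset$ and $\Delta_{\mathcal E}[\mathbf V]\not\equiv0$, and take $A$ and $v$ from Lemma 4. By part (a), every c-component of $A$ outside $\mathcal E$ is open. If there were such a component, part (c) would give a marked sink that is an input of a c-component $D\in\mathcal E$. A marked sink does not have color $\top$, so $\delta_D(v)=0$. This contradicts part (b). Hence $A=\bigcup\mathcal E$, and this union is $r$-reachable. Call a nonempty $\mathcal E\subseteq\mathcal D$ *good* if its union is $r$-reachable. We have shown that the function $P$ of $M(\epsilon)$ is

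$$P_\epsilon=P_0+\sum_{\mathcal E\text{ good}}\epsilon^{\mathcal E}\Delta_{\mathcal E}[\mathbf V].\tag{11}$$

*Comparing coefficients.* Set every free index of $F$ to $\star$. The masses are fixed and $M$ is $(r-1)$-regular, so $F$ is an analytic function of the entries of $P$ near $P_0$. By (11), every monomial in its Taylor series in $\epsilon$ is a product of monomials $\epsilon^{\mathcal E}$ with $\mathcal E$ good.

For small $\epsilon$, the system $M(\epsilon)$ is $(r-1)$-regular. By Lemma 2, $F$ then equals the effect

$$\Big(\prod_{i\in\mathbf D\setminus\mathbf Y}\mathsf S_i\Big)\prod_{D\in\mathcal D}\big(Q[D]+\epsilon_D\delta_D\big),$$

evaluated with $\mathbf X$ and $\mathbf Y$ at $\star$. Every vertex of $\mathbf D\setminus\mathbf Y$ has a child in $\mathbf D$, so it is an input of some $D\in\mathcal D$. In the coefficient of $\epsilon^{\mathcal D}$, all summed variables are therefore forced to equal $\star$. That coefficient is $\nu(\star)^{|\mathbf D\setminus\mathbf Y|}$, which is nonzero.

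So the squarefree monomial $\epsilon^{\mathcal D}$ is a product of monomials $\epsilon^{\mathcal E}$ with $\mathcal E$ good. These families partition $\mathcal D$. Their unions partition $\mathbf D$ into $r$-reachable sets, each a union of c-components of $\mathbf D$. This is the order-$r$ composition criterion. □
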